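# The optimal recovery rate of deterministic quantized Nash equilibrium seeking under network-wide packet losses and DoS attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fast quantized distributed Nash equilibrium (NE) seeking can recover after the states of its encoders and decoders are corrupted. We consider strongly monotone Lipschitz games with a known bound on the NE, deterministic players on a connected undirected graph, and packet losses that affect all links at once. Recovery is measured by the geometric factor at which the mean error decays, uniformly over games and corrupted states. For an arbitrary loss process, we prove that the optimal factor, in the limit of many quantization levels, equals the factor at which the probability of guessing the loss pattern decays. For independent losses of probability $p$, this value is $\max\{p,1-p\}$. Finitely many levels reach it if and only if $p<1/2$, and three levels suffice when $p$ is small. Under such losses, time-invariant controllers that hold their state in lost slots cannot recover exponentially. We also evaluate the factor when random dropouts are combined with time-constrained Denial-of-Service (DoS) attacks.

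## I. Introduction

In distributed NE seeking, each player knows its own payoff function and learns about the others from its neighbors in a communication graph [2]. If the game is strongly monotone and real numbers can be transmitted, there are algorithms that converge exponentially from arbitrary initial estimates [3]. Such algorithms repair themselves, since a memory fault or a forged packet only creates a new initial condition.

Over digital links, exponential convergence is obtained by quantizing increments on a shrinking scale. Chen et al. [4] did this with finitely many levels. Ren et al. [5] reduced the packet length to a logarithm of the number of players. These schemes prescribe matching initial states at the two ends of each link.

Packets may also be lost, through DoS attacks [6] or a mixture of attacks and random dropouts [7]. Feng, Ye, Xie and Xu [1] studied quantized NE seeking under attacks that block all links simultaneously. Each player recognizes an attack from the silence of its neighbors and holds its state. This keeps the encoders and decoders synchronized without acknowledgments.

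Holding preserves synchronization but does not restore it. Two copies of an estimate that receive the same increments keep any offset between them forever. Mismatched initializations have been treated for quantized stabilization [8], where both ends know the target, and for distributed optimization with exact communication [9]. Neither setting requires the digits of an unknown target to be verified over a digital link.

We therefore ask two questions about the model of [1]. How fast can a quantized controller recover from an arbitrary state? How does this speed depend on the losses? Because all players see the same losses, the loss pattern is a source of shared randomness, and it turns out to determine the answer. For deterministic controllers and the games of [1], the contributions are as follows.

- For every loss model, the recovery factor is at least the *predictability* $\pi$ of the loss pattern. Controllers that do not know the model approach $\pi$ as the number of levels grows (Theorem 1).
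- For independent losses with $p<1/2$, the optimal factor is exactly $1-p$ once there are enough levels. For small $p$, three levels are enough (Theorem 2). In this range, more losses give faster recovery.
- For independent dropouts combined with DoS of level $d=1/T+\Delta/\tau_D<1$ and sufficiently large chattering bounds, $\pi=\max\{p,1-p\}^{1-d}$ (Corollary 1).
- Under independent losses, no time-invariant holding controller recovers exponentially (Corollary 2).

Remark 4 credits the earlier ideas used in the proofs. Section II sets up the problem, Section III constructs the controller, and Section IV gives the main results. Section V contains an example and Section VI concludes.

**Notation.** $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms. $\Pi_I$ is the projection onto an interval $I$. Logarithms have base 2, and $\mathsf H$ is Shannon entropy. Floors and reduction modulo 1 act componentwise.

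## II. Framework

*Communication graph:* The players $1,\dots,N$, with $N\ge2$, are the vertices of a connected undirected graph known to the designer. Player $i$ has an action $x_i\in\mathbb R$ and minimizes $f_i(x)$. Write $P_i=\partial f_i/\partial x_i$ and $P=[P_1\cdots P_N]^T$. Constants $0<\mu<l$ and $B>0$ are fixed throughout.

**Assumption 1.** Each $f_i$ is $\mathcal C^2$, each $P_i$ is $l$-Lipschitz, and $(x-y)^T(P(x)-P(y))\ge\mu\|x-y\|^2$ for all $x,y$. The NE $x^*$, which is the unique zero of $P$, satisfies $\|x^*\|_\infty\le B$.

A *game* always means one satisfying Assumption 1. For all $v\in\mathbb R^N$ we have
$$|P_i(v)|\le l\|v-x^*\|,\qquad \mu\|v-x^*\|\le\|P(v)\|.\tag{1}$$

### A. System description

Slot $k$ takes place at time $k\Delta$. Player $i$ has a state $z_i(k)$ in an arbitrary set. This state determines its action $x_i(k)$ and a symbol in $\{-R,\dots,R\}$, which it sends to its neighbors.

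If $w_k=1$, the slot is *successful*, and $z_i(k+1)$ is a function of $z_i(k)$ and the neighbors' symbols. If $w_k=0$, the slot is *lost*: nobody receives anything, and $z_i(k+1)$ is another function of $z_i(k)$ alone.

A *controller with $2R+1$ levels* is a choice of these deterministic functions. Those of player $i$ may depend on $k$ and $f_i$, but not on the other payoffs. A packet of several quantized numbers counts as one symbol of a larger alphabet, so the scheme of [1] is such a controller.

### B. Packet losses and time-constrained DoS

A *loss model* $\mathcal P$ is any nonempty family of probability laws for $(w_k)_{k\ge0}$. No stationarity or independence is assumed. Let
$$\pi_m=\sup\ \mathbb P\big[(w_{k_0},\dots,w_{k_0+m-1})=w\ \big|\ \bar w\big].$$
The supremum is over $\mathbb P\in\mathcal P$, $k_0\ge0$, histories $\bar w=(w_0,\dots,w_{k_0-1})$ of positive probability, and patterns $w\in\{0,1\}^m$. The chain rule gives $\pi_{m+n}\le\pi_m\pi_n$, and clearly $\pi_m\ge2^{-m}$. Fekete's lemma then justifies the following definition.

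**Definition 1** (*Predictability*). The predictability of $\mathcal P$ is
$$\pi=\lim_{m\to\infty}\pi_m^{1/m}=\inf_{m\ge1}\pi_m^{1/m}\in[1/2,1].$$

Thus $-\log\pi$ is a worst-case conditional min-entropy rate. A deterministic pattern, including the lossless one, has $\pi=1$. Independent losses of probability $p$ have $\pi=\max\{p,1-p\}$.

A DoS signal is a union of disjoint intervals $\{h_q\}\cup[h_q,h_q+\tau_q)$, and it jams the slots that it contains. The next assumption is needed only for Corollary 1.

**Assumption 2** [1], [6]. Every time interval of length $t$ contains at most $\eta+t/\tau_D$ of the instants $h_q$, and is under DoS for a total time of at most $\kappa+t/T$.

### C. Control objective

**Definition 2** (*Recovery*). A controller recovers with factor $\lambda>0$ if there is a constant $C$ with the following property. For every game, every $\mathbb P\in\mathcal P$, every $k_0$, every history $\bar w$ of positive probability, and every joint state imposed at slot $k_0$,
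$$\mathbb E\big[\|x(k_0+m)-x^*\|\ \big|\ \bar w\big]\le C\lambda^m,\qquad m\ge0.\tag{2}$$
The infimum of these factors over all controllers with $2R+1$ levels is denoted by $\lambda_R$.

This is a quantitative form of self-stabilization [10]. The corrupted state may depend on past losses but not on future ones, and $C$ does not depend on that state. The sequence $\lambda_R$ is nonincreasing and at most 1. Our objective is to find its limit and to decide when the limit is reached.

## III. Controller design

The players refine a common estimate of $x^*$ and keep testing whether their copies of it agree. They restart when a test fails. The test is driven by the loss pattern.

### A. Zooming, frames and seeds

The following two elementary lemmas are proved in Appendices A and B.

**Lemma 1.** For every $\gamma\in(0,1)$ there are a finite set $\mathcal S$, encoders $S_i(v,\theta)\in\mathcal S$ that use only $P_i$, and a map $D$ from $\mathcal S^N$ to the closed unit ball of $\mathbb R^N$, such that in every game
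$$\|v-x^*\|\le\theta\quad\Longrightarrow\quad\big\|v+\theta D\big(S_1(v,\theta),\dots,S_N(v,\theta)\big)-x^*\big\|\le\gamma\theta .$$

**Lemma 2.** Let $\mathcal M$ be a finite set, let $b\ge1$ be an integer with $(2R)^b\ge|\mathcal M|^N$, and put $F=1+(N-1)b$. There is a time-invariant finite-state protocol with $2R+1$ levels, inactive in lost slots, with the following property. Each initial state determines an integer $1\le n_0<NF$ such that, after $n_0$ successful slots, the players agree on a division of the later successful slots into consecutive *frames* of $F$. At the end of each frame, every player knows the $N$ messages in $\mathcal M$ that the players submitted at its start.

The first $n_0$ successful slots are called the *prelude*. The frames are numbered $t=0,1,\dots$.

The *gap* of a successful slot is the number of lost slots immediately before it, counted from slot $k_0$. Each player measures gaps with a counter that saturates at an integer $M$. At every successful slot, it stores the counter and clears it. At the end of frame $t$, all players therefore know the *seed*
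$$r_t=\varphi\big(\min\{G_1,M\},\dots,\min\{G_F,M\}\big)\in\{0,\dots,K-1\},$$
where $G_1,\dots,G_F$ are the gaps of that frame. The parameters $M$, $K$ and $\varphi$ are chosen below.

### B. Control architecture

Put $\theta_0=\sqrt N B$ and $V=\theta_0/(1-\gamma)$, and fix an integer $L\ge\max\{6K,1/\gamma\}$. Besides the finite states described above, player $i$ stores:

- an action $x_i\in[-B,B]$;
- an estimate $v^i\in\mathbb R^N$ and a scale $\theta^i\ge0$, with $\|v^i\|+\theta^i/(1-\gamma)\le V$;
- a check register $\omega^i\in[0,1)^N$.

Its message in a frame consists of the symbol $S_i(v^i,\theta^i)$, an alarm bit that is set when $|P_i(v^i)|>l\theta^i$, and the check digits $\lfloor4L\omega^i\rfloor$. This defines the finite set $\mathcal M$.

**Algorithm 1** (update of player $i$ at the end of frame $t$).

1. If some alarm is set, or the check digits of two players differ, then *reset*:
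$$(v^i,\theta^i,\omega^i)\leftarrow(0,\theta_0,0).$$
2. Otherwise, update simultaneously
$$\omega^i\leftarrow L\omega^i+\frac{r_t\,v^i}{8KV}\ \bmod 1,\qquad v^i\leftarrow v^i+\theta^iD(S_1,\dots,S_N),\qquad\theta^i\leftarrow\gamma\theta^i.\tag{3}$$
3. In both cases, use the new values to set
$$x_i\leftarrow\Pi_{[-B,B]}\,\Pi_{[v^i_i-\theta^i,\;v^i_i+\theta^i]}(x_i).$$

Since $\|D\|\le1$, the update preserves the constraint on $(v^i,\theta^i)$. During the prelude, each player applies the same rules according to its own frame counter. After the prelude, all players see the same messages and hence reset together.

We use two choices of parameters.

- *Fine design.* Given $M$ and $\gamma$, let $K=(M+1)^N$ and take $R$ with $2R\ge|\mathcal M|^N$. Take $b=1$, so that $F=N$, and let $\varphi$ be a bijection.
- *Coarse design.* Given $\gamma$, let $R=1$, $M=1$ and $K=2$, and take $F$ from Lemma 2. The seed is $0$ if all gaps of the frame vanish, and $1$ otherwise.

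## IV. Main results

### A. Analysis of the check registers

Let $x^t$ be the action profile after $t$ complete frames. The next lemma shows that a corruption survives only along very few seed sequences. It is proved in Appendix C.

**Lemma 3.** There is a constant $C_0\ge2\sqrt NB$, depending only on $N,\mu,l,B$ and the design parameters, with the following property. Fix a game, the states at the end of the prelude, and integers $n\ge1$ and $t\ge3n$. Suppose that two seed sequences both give $\|x^t-x^*\|>C_0\gamma^n$ and agree in $r_0,\dots,r_{n-1}$. Then they agree in $r_0,\dots,r_{t-2n-1}$.

**Remark 1.** In (3), the difference of two check registers is multiplied by $L$ and is driven by the seed times the mismatch of the estimates. A suitable initial difference can cancel this input, but only for essentially one input sequence. To stay hidden, a corruption must therefore predict the losses.

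### B. The optimal recovery factor

**Theorem 1.** Under Assumption 1, the following statements hold for the deterministic controllers and network-wide losses of Section II.

i) For every loss model and every $R\ge1$, we have $\lambda_R\ge\pi$.

ii) For every $\varepsilon\in(0,1/2)$ there are a constant $C$ and a time-invariant controller with finitely many levels such that, for every game, initial state and $m$, all but at most $C(1+\varepsilon)^m$ of the $2^m$ patterns of length $m$ lead to an error of at most $C\varepsilon^m$.

iii) For every loss model, $\lim_{R\to\infty}\lambda_R=\pi$.

*Proof.* Steps 1–4 prove i). A controller faster than $\pi$ would have to retransmit the leading digits of $x^*$ on every time scale, and each scale would use a fixed share of the bandwidth. Steps 5 and 6 prove ii) and iii).

**Step 1.** Put $a_1=(l+\mu)/2$ and $a_2=(l-\mu)/2$. For $u\in[0,1]$, let $\Gamma_u$ have the payoffs
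$$f_1=\tfrac{a_1}2(x_1-Bu)^2,\qquad f_2=\tfrac{a_1}2x_2^2-a_2x_1x_2,\qquad f_i=\tfrac{a_1}2x_i^2\quad(i\ge3).$$
The monotonicity constant is $a_1-a_2/2\ge\mu$, and the Lipschitz constants are at most $a_1+a_2=l$. The NE has $x_1^*=Bu$ and $x_2^*=\chi u$, where $\chi=Ba_2/a_1\in(0,B)$, and its other components vanish. Hence Assumption 1 holds. Only $f_1$ depends on $u$.

Suppose that a controller satisfies (2) with $\lambda<\pi$. Choose $\lambda<\sigma<\sigma'<\pi$ and put
$$a=1-\frac{\log\sigma'}{\log\sigma}>0.$$
Choose an integer $j_1\ge0$ with $3^{2^{-j_1}}\lambda/\sigma<1$, and let $n_j=2^{j-j_1}$. There is $j_0\ge j_1$ such that
$$2C(\lambda/\sigma)^{2^j}<\chi\,3^{-n_j}\qquad\text{for all }j\ge j_0.\tag{4}$$
Let $J>j_0$ be arbitrary and put $m=2^J$.

**Step 2.** Since $\pi_m\ge\pi^m>(\sigma')^m$, there are a law, a history $\bar w$ and a pattern $w$ of length $m$ with $\mathbb P[w\mid\bar w]\ge(\sigma')^m$.

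For $j\le J$, divide these $m$ slots into consecutive blocks of length $2^j$, called blocks of level $j$. For a block $I$, let $p_I$ be the conditional probability of the part of $w$ in $I$, given $\bar w$ and the part of $w$ before $I$. Call $I$ *likely* if $p_I\ge\sigma^{|I|}$.

At each level, the product of the $p_I$ equals $\mathbb P[w\mid\bar w]$. If a fraction $a'$ of the blocks of that level is likely, then $(\sigma')^m\le\sigma^{(1-a')m}$, so $a'\ge a$. Thus level $j$ has at least $am2^{-j}$ likely blocks.

Apply (2) at the first slot of a likely block $I$. In every game and from every state at that slot, the error at the end of $I$ under the pattern $w$ is at most
$$C\lambda^{|I|}/p_I\le C(\lambda/\sigma)^{|I|}.\tag{5}$$

**Step 3.** For $\xi\in\{0,1\}^{n_J}$, put $u(\xi)=\sum_{\nu=1}^{n_J}2\xi_\nu3^{-\nu}$. Run the controller in $\Gamma_{u(\xi)}$ from a fixed initial state, under $\bar w$ followed by $w$. Let $W_I(\xi)$ be the list of all symbols sent during $I$. We claim that, if $I$ is likely and has level $j\ge j_0$, then $W_I(\xi)$ determines
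$$\xi^{(j)}=(\xi_1,\dots,\xi_{n_j}).$$

Suppose that $W_I(\xi)=W_I(\xi')$. At the start of $I$, give player 1 its state from the run of $\xi$, and give the other players their states from the run of $\xi'$. Continue in the game $\Gamma_{u(\xi)}$. By induction over the slots of $I$, every player sends and receives the same symbols as in the run from which its state was taken. Hence player 2 ends $I$ with the same action as in the run of $\xi'$.

Apply (5) to the mixed run and to the run of $\xi'$. This action is then within $C(\lambda/\sigma)^{2^j}$ of both $\chi u(\xi)$ and $\chi u(\xi')$. By (4), $|u(\xi)-u(\xi')|<3^{-n_j}$. Strings that first differ in position $\nu$ satisfy $|u(\xi)-u(\xi')|\ge3^{-\nu}$, which proves the claim.

**Step 4.** Let $\xi$ be uniformly distributed, and define
$$E_j=\sum_{I\text{ of level }j}\mathsf H\big(W_I\mid\xi^{(j)}\big),\qquad j_0\le j\le J.$$
Then $E_J\ge0$ and $E_{j_0}\le mN\log(2R+1)$.

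Let $I$ have level $j>j_0$ and halves $I'$, $I''$. Subadditivity gives
$$\mathsf H\big(W_I\mid\xi^{(j-1)}\big)\le\mathsf H\big(W_{I'}\mid\xi^{(j-1)}\big)+\mathsf H\big(W_{I''}\mid\xi^{(j-1)}\big).$$
Conditioning on $\xi^{(j)}$ lowers the left side by the mutual information of $W_I$ and $\xi^{(j)}$ given $\xi^{(j-1)}$. This information is nonnegative. If $I$ is likely, it equals $n_j-n_{j-1}=2^{j-j_1-1}$ by Step 3. Summing over the blocks yields
$$E_j\le E_{j-1}-am\,2^{-j_1-1}.$$
Therefore $(J-j_0)\,a\,2^{-j_1-1}\le N\log(2R+1)$. The constants $a$, $j_0$ and $j_1$ do not depend on $J$, so this fails for large $J$. This proves i).

**Step 5.** We use the fine design, and write $\mathsf h$ for the binary entropy function. Choose, in this order:

- $M\ge2$ with $2^{\mathsf h(1/M)}\le(1+\varepsilon)^{1/3}$;
- $\alpha>0$ with $K^{3\alpha}\le(1+\varepsilon)^{1/3}$, where $K=(M+1)^N$;
- $\gamma\in(0,1)$ with $\gamma^\alpha\le\varepsilon$.

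Fix a game, an initial state and $m\ge1$, and let $n=\lceil\alpha m\rceil$. Call a pattern of length $m$ *bad* if it leads to an error above $C_0\gamma^n$. Every other pattern leads to an error of at most $C_0\varepsilon^m$.

A pattern is determined by its number $s$ of successful slots, their $s$ capped gaps $\min\{G,M\}$, and the set of positions of the successful slots with $G\ge M$. There are $m+1$ values of $s$. The set has at most $m/M$ elements, so it can be chosen in at most $2^{\mathsf h(1/M)m}$ ways.

Fix $s$ and count the capped gaps of bad patterns. If $s<n_0+3nF$, there are at most $K^{N+3n}$ possibilities. Otherwise the pattern contains $t\ge3n$ complete frames, and its final action is $x^t$. In this case:

- the capped gaps of the prelude have at most $K^N$ values, and they determine the states at its end;
- given these, Lemma 3 leaves at most $K^{3n}$ seed sequences, which determine the capped gaps of the $t$ frames;
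- the capped gaps of the last, incomplete frame have at most $K$ values.

The number of bad patterns is therefore at most
$$(m+1)\,2^{\mathsf h(1/M)m}K^{N+1+3n}\le K^{N+4}(m+1)(1+\varepsilon)^{2m/3}.$$
This proves ii).

**Step 6.** For this controller, the error never exceeds $2\sqrt NB$. Each pattern has conditional probability at most $\pi_m$. Hence the left side of (2) is at most
$$C\varepsilon^m+2\sqrt NB\,C(1+\varepsilon)^m\pi_m.$$
Since $\varepsilon<\pi$ and $\pi_m^{1/m}\to\pi$, the controller recovers with factor $(1+\varepsilon)^2\pi$. Letting $\varepsilon\to0$ and using i) proves iii). ∎

**Remark 2.** The mixed state in Step 3 can arise without a memory fault. An attacker can produce it from a correct initialization by forging the packets to and from player 1 for a finite time. A pseudorandom generator does not avoid the bound, because its state is part of $z_i$. Players with true random sources are outside the scope of the theorem.

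### C. Independent losses, DoS attacks and holding

**Theorem 2.** In the setting of Theorem 1, let slots be lost independently with probability $p\in(0,1)$.

i) There is $p_0>0$, depending only on $N$, $\mu$ and $l$, such that $\lambda_R=1-p$ for all $p\le p_0$ and all $R\ge1$.

ii) If $p<1/2$, then $\lambda_R=1-p$ for all sufficiently large $R$.

iii) If $p\ge1/2$, then $\lambda_R\to p$ as $R\to\infty$, but $\lambda_R\ge p+(1-p)/(2R+1)>p$ for every $R$.

*Proof.* Theorem 1 gives $\lambda_R\ge1-p$ and the limit in iii).

**Step 1.** Let $p<1/2$ and $\beta=p/(1-p)<1$. A pattern of length $m$ with $g$ lost slots has probability $(1-p)^m\beta^g$. Give a list of gaps the *weight* $\beta^g$, where $g$ is their sum. The gap lists of one frame have total weight $\Lambda=(1-\beta)^{-F}$. Suppose that the design satisfies:

(a) for each seed value, the gap lists of a frame that produce it have total weight at most 1;

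(b) $\gamma\Lambda^3<1$.

Fix a game, an initial state, $s$ and $n\ge1$. A pattern with $s$ successful slots is described by $s+1$ gaps, the last being the final run of losses. We claim that those patterns with error above $C_0\gamma^n$ have total weight at most $\Lambda^{N+1+3n}$.

If $s<n_0+3nF$, this follows by summing over all values of all gaps. Otherwise there are $t\ge3n$ complete frames. The prelude contributes a factor of at most $\Lambda^N$, and the first $n$ frames contribute $\Lambda^n$. Given their gaps, Lemma 3 fixes the seeds of frames $n,\dots,t-2n-1$. By (a), each of these frames contributes at most 1. The last $2n$ frames contribute $\Lambda^{2n}$, and the remaining gaps, of which there are at most $F$, contribute at most $\Lambda$. This proves the claim.

Every nonzero error lies in $(C_0\gamma^n,C_0\gamma^{n-1}]$ for some $n\ge1$. Summing over $n$ and over $s\le m$ gives
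$$\mathbb E\|x(k_0+m)-x^*\|\le(m+1)(1-p)^m\sum_{n\ge1}C_0\gamma^{n-1}\Lambda^{N+1+3n}.$$
The series converges by (b). The controller thus recovers with every factor above $1-p$, so $\lambda_R=1-p$.

**Step 2.** For i), fix $\gamma$ and use the coarse design, in which $F$ depends only on $N,\mu,l$ and $\gamma$. The two seeds have weights $1$ and $\Lambda-1$. Since $\Lambda\to1$ as $p\to0$, conditions (a) and (b) hold for small $p$.

For ii), use the fine design with $\beta^M\le1-\beta$ and $\gamma<(1-\beta)^{3N}$. A capped gap $g<M$ has weight $\beta^g\le1$. The capped gap $M$ has weight $\beta^M/(1-\beta)\le1$. Hence (a) and (b) hold.

**Step 3.** The inequality in iii) is a data-rate bound of the type in [17]. Fix an initial state, and consider $\Gamma_u$ with $u$ uniform on $\{1/n,2/n,\dots,1\}$, where $n=4(2R+1)^m$.

Fix a pattern of length $m$ with $s$ successful slots. Then $x_2(m)$ depends on $u$ only through the symbols delivered by player 1, so it takes at most $A=(2R+1)^s$ values. Each value lies within $\chi/(8A)$ of at most $n/(4A)+1\le n/(2A)$ of the points $\chi u$. The error averaged over $u$ is therefore at least $\chi/(16A)$. Averaging over patterns and using (2) gives
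$$C\lambda^m\ge\frac{\chi}{16}\Big(p+\frac{1-p}{2R+1}\Big)^m$$
for all $m$. ∎

The next result treats random dropouts together with DoS, a case excluded in [1]. It is proved in Appendix D.

**Corollary 1.** Let a slot be lost if it is jammed or dropped. Suppose that dropouts are independent with probability $p\in[0,1)$, and that the DoS signal is any signal fixed in advance that satisfies Assumption 2 with $d=1/T+\Delta/\tau_D<1$. Then, in the setting of Theorem 1,
$$\lim_{R\to\infty}\lambda_R\le\max\{p,1-p\}^{1-d}.$$
Equality holds if $\eta\ge3$ and $\kappa\ge2\Delta+4\tau_D/T$.

Call a controller *holding* if it is time-invariant and leaves its state unchanged in lost slots, as the update laws of [1] do. Algorithm 1 departs from holding only through its gap counters. Some such departure is necessary.

**Corollary 2.** Under independent losses with $p\in(0,1)$, no holding controller recovers with a factor below 1.

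*Proof.* Suppose that one recovers with factor $\lambda<1$. For a given game and initial state, its error depends only on the number $n$ of successful slots.

In $m$ slots, this number has a mode $\lfloor(m+1)(1-p)\rfloor$, whose probability is at least $1/(m+1)$. Every $n\ge0$ is this mode for some $m\ge n$. By (2), the error after $n$ successful slots is at most $C(m+1)\lambda^m\le C'(\sqrt\lambda)^n$, where $C'$ depends only on $C$ and $\lambda$. The controller therefore recovers with factor $\sqrt\lambda<1$ on the lossless network. That network has $\pi=1$, which contradicts Theorem 1. ∎

**Remark 3.** The fine design establishes a limit and is not meant to be efficient. It tabulates $P_i$ on a grid, so its packet length is exponential in $N$. The coarse design works for any $\gamma$. If $\gamma>(1-\mu^2/(Nl^2))^{1/2}$, it can use a quantized gradient step (Appendix A). Each player then needs one gradient evaluation per frame, $2N+2$ real registers and finitely many further states. Both designs assume exact arithmetic after the corruption.

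**Remark 4.** The convergence results in [1], [4], [5] assume matched initial states and give sufficient conditions for particular schemes. Theorems 1 and 2 allow arbitrary states and identify the optimum over all deterministic controllers.

The closest idea we know is due to Ahlswede and Dueck [13]. They showed that channel noise observed through feedback increases the identification capacity of deterministic encoders. Here, the passive detection of DoS in [1] plays the role of feedback. Their capacity is a Shannon entropy. Our problem concerns a decay rate on all horizons at once, and its answer is a min-entropy.

Checking followed by a global reset is a standard method of self-stabilization [11]. The register $\omega^i$ is a real-valued relative of randomized fingerprints [12]. In the proof of Theorem 1, Step 3 is a crossing argument of the kind used in distributed verification [14]. Step 4 adapts the entropy bounds for priority encoding [15] and harmonic broadcasting [16].

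## V. Example

The table evaluates Corollary 1, in its equality case, without DoS and at the level $d=0.98$ used in the simulation of [1]. Its entries are $\log10/\log(1/\pi)$. This is the asymptotic number of slots per tenfold reduction of the worst-case mean error, in the limit of many levels. The values come from the formula and are not simulation results.

| Dropout probability $p$ | 0 | 0.01 | 0.1 | 0.5 | 0.9 | 0.99 |
|---|---|---|---|---|---|---|
| No DoS | $\infty$ | 229 | 21.9 | 3.32 | 21.9 | 229 |
| $d=0.98$ | $\infty$ | 11455 | 1093 | 166 | 1093 | 11455 |

In this limit, a network that drops 1% of its packets has the same recovery factor as one that drops 99%. For $p>1/2$, recovery is limited by long blackouts. For $p<1/2$, it is limited by long runs without dropouts, during which a mismatch can stay hidden.

## VI. Conclusions and future research

For deterministic quantized NE seeking in strongly monotone Lipschitz games with network-wide losses, the optimal uniform recovery factor tends to the predictability of the loss pattern as the number of levels grows. For independent losses, finitely many levels reach this limit exactly when $p<1/2$. Holding controllers discard the information in the losses and cannot recover exponentially under that model.

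Three questions remain open: the value of $\lambda_R$ for fixed $R$ and all $p$, the shortest packets that approach $\pi$, and the corresponding limit when different links lose different packets.

## Appendix

### A. Proof of Lemma 1

Put $\zeta=\mu\gamma/(2\sqrt Nl)$. Let $Y$ be a finite subset of the closed unit ball such that every point of the ball is within $\zeta$ of $Y$. Let $q$ round to the nearest integer and saturate at $\pm\lceil2/\zeta\rceil$. For $\theta>0$, let $S_i(v,\theta)$ be the table
$$S_i[y]=q\Big(\frac{P_i(v+\theta y)}{\zeta l\theta}\Big),\qquad y\in Y.$$
Let $D$ select, by a fixed rule, a point $y$ that minimizes the norm of $S[y]=(S_1[y],\dots,S_N[y])$. For $\theta=0$, use the zero table; the conclusion is then trivial.

Suppose that $\|v-x^*\|\le\theta$ with $\theta>0$. By (1), $|P_i(v+\theta y)|\le2l\theta$, so there is no saturation and
$$\|\zeta l\theta\,S[y]-P(v+\theta y)\|\le\tfrac12\sqrt N\zeta l\theta\qquad\text{for all }y\in Y.$$
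Some $y\in Y$ has $\|v+\theta y-x^*\|\le\zeta\theta$, and hence $\|P(v+\theta y)\|\le\sqrt N\zeta l\theta$. The minimizer therefore satisfies $\|P(v+\theta D)\|\le2\sqrt N\zeta l\theta=\mu\gamma\theta$. Now apply (1). ∎

For Remark 3, put $y=-\mu P(v)/(Nl^2\theta)$. If $\|v-x^*\|\le\theta$, then $\|y\|\le1$, and expanding the square gives
$$\|v+\theta y-x^*\|\le\big(1-\mu^2/(Nl^2)\big)^{1/2}\theta.$$
For any larger ratio $\gamma$, one may let $S_i$ be a sufficiently fine quantization of $y_i$, and let $D$ project the resulting vector onto the unit ball.

### B. Proof of Lemma 2

Fix a spanning tree rooted at player 1. Player $i$ keeps a counter $c_i$ modulo $F$, and sends the symbol $0$ exactly when $c_i=0$. After a successful slot it increments $c_i$, except that it sets $c_i=1$ if its parent has sent $0$.

Once a parent agrees permanently with the root, its child does so within $F$ further successful slots. Hence all counters agree after $(N-1)F$ successful slots. Let $n_0$ be the integer in $[(N-1)F,NF)$ such that $c_1=0$ after $n_0$ successful slots.

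Each player also keeps a list in $\mathcal M^N$. In the successful slot with $c_i=0$, player $i$ writes its message into entry $i$. The other $F-1$ successful slots form $N-1$ rounds of $b$ slots. In each round, every player transmits its list using nonzero symbols. Invalid words are decoded to a default list. At the end of the round, player $i$ copies each entry $j\ne i$ from a fixed neighbor that is closer to $j$.

By induction, after $\nu$ rounds entry $j$ is correct at all players within distance $\nu$ of $j$. After $N-1$ rounds all lists are correct. ∎

### C. Proof of Lemma 3

A subscript $s$ denotes the value at the start of frame $s$. Let $\rho\in\{0,1,\dots,\infty\}$ be the first frame that ends with a reset.

**Step 1.** After a reset, all players hold the same $(v,\theta,\omega)$, and $\|v-x^*\|\le\theta$. In such a state the check digits agree, and by (1) there is no alarm. By Lemma 1, the next state is of the same kind. Hence no further reset occurs.

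From the reset on, both intervals in line 3 of Algorithm 1 contain $x_i^*$. The projections therefore do not increase $|x_i-x_i^*|$, and they leave it at most $2\theta$. Thus
$$\|x^t-x^*\|\le\min\big\{\|x^\rho-x^*\|,\ 2\sqrt N\theta_0\gamma^{t-\rho-1}\big\}\qquad(t>\rho).\tag{6}$$

**Step 2.** Let $\bar v^i_s$ be the estimates obtained from the states at the end of the prelude by applying (3) in every frame, with resets suppressed. They do not depend on the seeds, and $v^i_s=\bar v^i_s$ for $s\le\rho$. Since $\theta^i_0\le\theta_0$ and $\|D\|\le1$, they converge to limits $\bar v^i_\infty$, with
$$\|\bar v^i_s-\bar v^i_\infty\|\le V\gamma^s.\tag{7}$$
Define the normalized mismatch
$$e=\frac1{8KV}\max_{i,j}\|\bar v^i_\infty-\bar v^j_\infty\|_\infty .$$

Let $1\le t\le\rho$. There was no alarm in frame $t-1$, so $|P_i(v^i_{t-1})|\le l\theta_0\gamma^{t-1}$. By (7) and the Lipschitz property,
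$$|P_i(\bar v^1_\infty)|\le l\big(2V\gamma^{t-1}+8\sqrt NKVe\big)\qquad\text{for all }i.$$
By (1), $\|\bar v^1_\infty-x^*\|$ is at most $\sqrt N/\mu$ times this bound. Line 3 of Algorithm 1 and (7) give
$$|x^t_i-x^*_i|\le\theta^i_t+\|v^i_t-x^*\|\le2V\gamma^t+8\sqrt NKVe+\|\bar v^1_\infty-x^*\|.$$
For $t=0$ the error is at most $2\sqrt NB$, and for $t>\rho$ we use (6). Hence there is $C_1$, depending only on $N,\mu,l,B$ and the design, such that
$$\|x^t-x^*\|\le C_1\big(\gamma^{\min\{t,\rho\}}+e\big)\qquad(t\ge0).\tag{8}$$

Put $C_0=\max\{5C_1,\,2\sqrt N\theta_0/\gamma\}$. Suppose that $t\ge3n$ and $\|x^t-x^*\|>C_0\gamma^n$. Then (6) gives $\rho>t-n\ge n$, and (8) then gives
$$e>4\gamma^n\ge4L^{-n}.\tag{9}$$

**Step 3.** Choose players $i,j$ and a coordinate that attain the maximum in the definition of $e$. Let $e_s$ be that coordinate of $(\bar v^i_s-\bar v^j_s)/(8KV)$. Then $|e_s|\le1/(4K)$. By (7) and (9),
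$$e/2\le|e_s|\le3e/2\qquad(s\ge n).$$

Let $\delta_s\in(-1/2,1/2]$ represent the same coordinate of $\omega^i_s-\omega^j_s$ modulo 1. For $s<\rho$ the check digits agree, so $|\delta_s|<1/(4L)$. Since $L$ is an integer, (3) gives $\delta_{s+1}\equiv L\delta_s+r_se_s$ modulo 1. Both terms on the right have modulus below $1/4$. Therefore, as real numbers,
$$\delta_{s+1}=L\delta_s+r_se_s\qquad(s<\rho).\tag{10}$$

**Step 4.** Let $r$ and $r'$ be two seed sequences as in the lemma. Suppose that they first differ at an index $\nu$ with $n\le\nu<t-2n$, and put $t'=t-n$.

Both sequences satisfy (10) for $s<t'$, with the same numbers $e_s$ and with $\delta_\nu=\delta'_\nu$. Hence
$$\delta_{t'}-\delta'_{t'}=\sum_{s=\nu}^{t'-1}L^{t'-1-s}(r_s-r'_s)\,e_s .$$
We have $|r_\nu-r'_\nu|\ge1$, $|r_s-r'_s|\le K-1$ and $t'-1-\nu\ge n$. Using $L\ge6K$ and (9),
$$|\delta_{t'}-\delta'_{t'}|\ge L^{t'-1-\nu}\Big(\frac e2-\frac{3e}2\cdot\frac{K-1}{L-1}\Big)\ge\frac{L^ne}4>1 .$$
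This is impossible, because both numbers lie in $(-1/2,1/2]$. ∎

### D. Proof of Corollary 1

By Theorem 1, it suffices to compute $\pi$. For a fixed DoS signal, the most likely pattern in a window has conditional probability $\max\{p,1-p\}^s$, where $s$ is the number of unjammed slots in the window.

A window of $m$ slots meets at most $1+\eta+m\Delta/\tau_D$ DoS intervals. An interval whose part in the window has length $\ell$ jams at most $1+\ell/\Delta$ of its slots. Hence
$$s\ge(1-d)m-1-\eta-\kappa/\Delta,$$
which gives the upper bound.

For equality, put $A_1=\tau_D/(T\Delta)$ and $A_2=(1-d)\tau_D/\Delta$, so that $1+A_1+A_2=\tau_D/\Delta$. For $q\ge0$, let
$$h_q=\big(q+\lfloor qA_1\rfloor+\lfloor qA_2\rfloor\big)\Delta,\qquad\tau_q=\big(\lfloor(q+1)A_1\rfloor-\lfloor qA_1\rfloor+2^{-q-1}\big)\Delta .$$
These DoS intervals are disjoint, and $q\tau_D-2\Delta<h_q\le q\tau_D$.

Since $\Delta<\tau_D$, a time interval of length $t$ contains at most $3+t/\tau_D$ of the instants $h_q$. It meets at most $4+t/\tau_D$ consecutive DoS intervals, whose total length is at most
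$$\big((4+t/\tau_D)A_1+2\big)\Delta=2\Delta+4\tau_D/T+t/T.$$
Thus Assumption 2 holds. The first $q$ intervals jam $q+\lfloor qA_1\rfloor$ slots, so $dm+O(1)$ of the first $m$ slots are jammed. Therefore $\pi\ge\max\{p,1-p\}^{1-d}$. ∎
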